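# On the maximal complexity of logistic regression models with binary inputs

Claude

*Autonomous unpublished manuscript*

**Keywords:** model complexity, logistic regression, Jeffreys prior, Minimum Description Length, random sign matrices

**Abstract**

The complexity $\mathcal C$ of a logistic regression model is the logarithm of its Fisher information volume, and it depends on the distribution of the inputs. For $n$ binary inputs, Bulso, Marsili and Roudi (2019) inferred from simulations that it is largest for uniform inputs, with $e^{\mathcal C}\approx\pi^n/n$. We prove the first statement for all large $n$ and identify every maximizer. The second statement fails for large $n$. We show that the maximum is
$$e^{\mathcal C}=(1+o(1))\,\frac{\pi^{n+1}\,2^{(n-1)(n-2)/2}}{2\sqrt n\,(n-1)!\,\log n},$$
so that the complexity grows quadratically with the number of parameters. The main tool is a law of large numbers for the vertices of the cube that lie within distance $2^{-n}\mathrm{poly}(n)$ of a hyperplane spanned by random vertices.

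## 1 Introduction

When logistic regression is used to decide which inputs drive a binary response, the better fit of a larger model must be weighed against a penalty. Under Jeffreys prior, or the Minimum Description Length principle, the penalty for $n$ parameters and $T$ observations is asymptotically $\frac n2\log\frac T{2\pi}+\mathcal C$, where $e^{\mathcal C}$ is the volume of the model in the Fisher metric (Rissanen, 1996; Balasubramanian, 1997). Jacquet et al. (2021) establish an expansion of this form for logistic regression with discrete inputs.

Bulso et al. (2019) asked how $\mathcal C$ depends on the distribution of binary inputs. They bounded it with the Cauchy–Binet formula. From Monte Carlo integration in small dimensions, they concluded that the maximum is attained at the uniform distribution and that there $e^{\mathcal C}$ is close to $\pi^n/n$. Dowty (2014) had obtained the Cauchy–Binet bound for general designs, together with a lower bound. For uniform inputs his Theorem 13 gives
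$$(1-o(1))\,\pi^n/\sqrt{n!}\ \le\ e^{\mathcal C}\ \le\ \pi^n2^{n(n-1)/2}/n! .$$
This range contains $\pi^n/n$. We know of no earlier determination of the order of $e^{\mathcal C}$, or of the maximizing distribution.

The problem is related to the geometry of subspaces spanned by random sign vectors (Odlyzko, 1988; Kahn et al., 1995). Xie (2026) recently showed that a random hyperplane of this kind typically contains no further vertex of the cube, and Hu et al. (2026) found the asymptotic probability that a sign matrix is singular. Here we need a different kind of information, namely an asymptotic count of the vertices that *almost* lie on the hyperplane. We derive it from estimates of Rudelson and Vershynin (2009), Tikhomirov (2020) and Jain et al. (2021).

Section 2 states the theorem and gives deterministic bounds. Section 3 collects three probabilistic lemmas, which are proved in the appendices. Section 4 evaluates the complexity for uniform inputs, and Section 5 shows that no other input distribution does better.

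## 2 The complexity of models with binary inputs

Let $\nu$ be a distribution on $\{-1,1\}^n$ and write $t_x=\theta\cdot x$. In the model where the output equals $\pm1$ with probability $e^{\pm t_x}/(2\cosh t_x)$, the complexity is given by
$$e^{\mathcal C(\nu)}=\int_{\mathbb R^n}\det\Big(\sum_x\nu(x)\,\mathrm{sech}^2(t_x)\,xx^\top\Big)^{1/2}d\theta .$$

**Theorem 1.** *For all sufficiently large $n$, the distribution $\nu$ maximizes $\mathcal C$ if and only if $\nu(x)+\nu(-x)=2^{1-n}$ for every $x$. As $n\to\infty$,*
$$\max_\nu e^{\mathcal C(\nu)}=(1+o(1))\,\frac{\pi^{n+1}\,2^{(n-1)(n-2)/2}}{2\sqrt n\,(n-1)!\,\log n}.\tag{1}$$

The maximizers include the uniform distribution, and also the model with a bias and $n-1$ uniform inputs.

Throughout, $n$ is large. Positive constants $c,C$ may depend on parameters that have been fixed. A quantity is *negligible* if it is smaller than every fixed negative power of $n$. The pseudoinverse of a matrix $X$ is $X^+$, and its least singular value is $\sigma_{\min}(X)$.

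Let $Q$ be the set of the $M=2^{n-1}$ sign vectors taken up to sign. We call its elements *points*. Sign changes of the coordinates act transitively on $Q$, and "by symmetry" refers to this action. For a function $g$ on $Q$, let $\langle g\rangle$ be its mean, $\|g\|^2=\langle|g|^2\rangle$, and $g^\alpha=\prod_{x\in\alpha}g(x)$. For weights $q\ge0$ put
$$F_q=\sum_{x\in Q}q(x)^2\,\mathrm{sech}^2(t_x)\,xx^\top,\qquad V(q)=\int\sqrt{\det F_q}\,d\theta .$$
Then $e^{\mathcal C(\nu)}=M^{-n/2}V(q)$, where $q(x)^2=M(\nu(x)+\nu(-x))$ and $\|q\|=1$.

For a basis $\alpha\subset Q$ with matrix $X_\alpha$, let $a_\alpha=|\det X_\alpha|\prod_{x\in\alpha}\mathrm{sech}\,t_x$. As in Dowty (2014) and Bulso et al. (2019),
$$\det F_q=\sum_\alpha(q^\alpha a_\alpha)^2,\qquad\int a_\alpha\,d\theta=\pi^n.\tag{2}$$
In particular $V$ is continuous and nondecreasing. For $q>0$, the numbers $p_\alpha=(q^\alpha a_\alpha)^2/\det F_q$ sum to one. Define
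$$m_q(\alpha)=\pi^{1-n}\int a_\alpha\sqrt{p_\alpha}\,d\theta\le\pi .$$
We write $m_q^{\le r}$ and $m_q^{>r}$ for the parts of this integral with $|\theta|\le r$ and $|\theta|>r$. By (2) and dominated convergence,
$$V(q)=\pi^{n-1}\sum_\alpha q^\alpha m_q(\alpha),\qquad \frac{\partial V}{\partial q(x)}=\pi^{n-1}\sum_{\alpha\ni x}q^{\alpha-x}m_q(\alpha).\tag{3}$$
Finally, set
$$Z=\binom M{n-1}\frac{\pi^2}{2\sqrt n\log n},\qquad Z_0=\frac nMZ .$$
Theorem 1 says that $V(1)\sim\pi^{n-1}Z$, and that $V(q)<V(1)$ whenever $\|q\|=1$ and $q\ne1$.

### 2.1 A worked example: the lower bound

Minkowski's integral inequality and (2) give $V(q)\ge\pi^n(\sum_\alpha(q^\alpha)^2)^{1/2}$. A full-rank sample of size $T$ contains at least $T-n+1$ bases, because each further observation can be exchanged into a fixed basis. Hence its empirical distribution satisfies
$$e^{\mathcal C}\ge\pi^n\sqrt{(T-n+1)/T^n}.$$
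This confirms the minimum proposed by Bulso et al. (2019). The maximum requires more work.

### 2.2 Deterministic bounds

Let $S$ be a linearly independent set of $n-k$ points, forming the rows of a matrix $X$. Let $W=\ker X$, and let $\mathbf c(y)=(X^+)^\top y$ be the coefficients of the projection of $y$ on the span of $S$. Substituting $\theta=X^+\phi+w$ with $w\in W$ gives $t_y=\mathbf c(y)\cdot\phi+w\cdot y$ and
$$m_q(S\cup\beta)=\pi^{1-k}\,E_\phi\int_W|\det(P_Wy)_{y\in\beta}|\prod_{y\in\beta}\mathrm{sech}(t_y)\,\sqrt{p_{S\cup\beta}}\,dw.\tag{4}$$
Here the coordinates of $\phi$ are independent with density $\pi^{-1}\mathrm{sech}$, which has variance $\pi^2/4$. Sets that are not bases have $m_q=0$.

**Lemma 2.** *Let $\mathcal Y\subset Q\setminus S$ and $b\ge n$. Suppose that $|\mathbf c(y)|\le b$ on $\mathcal Y$, and that $q\le\bar q$ on $\mathcal Y$ and on all but one point of $S$. Then*
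$$\sum_{y\in\mathcal Y}q(y)\,m_q(S+y)\le n^6b\,\bar q\quad(k=1),\qquad\sum_{\beta\subset\mathcal Y}q^\beta m_q^{\le r}(S\cup\beta)\le n^6b\,\bar q^2r\quad(k=2).$$

*Proof.* Rescale so that $\bar q=1$. Put
$$H=\sum_{y\in\mathcal Y}q(y)^2\mathrm{sech}^2(t_y)yy^\top,\qquad N=1+\frac{\mathrm{tr}\,H}n,\qquad p_S=\sum_{\alpha\supset S}p_\alpha.$$
The $p_{S\cup\beta}$ are proportional to the squares of $e_\beta=q^\beta|\det(P_Wy)_{y\in\beta}|\prod_{y\in\beta}\mathrm{sech}\,t_y$, and $\sum e_\beta^2=\det H|_W$. So the total integrand is at most $(p_S\det H|_W)^{1/2}$.

The quadratic form $H$ is at most $nN$ on unit vectors. At $w/|w|$ it is at most $CN(n+b|\phi|)^2/|w|^2$. This follows from $|w\cdot y|\le|t_y|+b|\phi|$, on treating the points with $|t_y|>n$ separately. By Hadamard's inequality,
$$(\det H|_W)^{1/2}\le CnN\min\{1,(n+b|\phi|)/|w|\}.$$

Next we show that $N\sqrt{p_S}\le Cn^3$. Let $E$ be spanned by the top four eigenvectors of $H$. Choosing a maximal minor, we find four coordinates such that, on $E$, every other coordinate is a combination of these with coefficients in $[-1,1]$. A sign vector at distance less than $1/\sqrt5$ from $E$ is determined by these four coordinates, so there are at most 16 such vectors. (This is a stable form of an observation of Odlyzko, 1988.) Hence the fifth eigenvalue $\lambda_5$ of $F_q\succeq H$ is at least $(N-17)/(5n)$.

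Let $\tilde X$ have rows $q(x)\,\mathrm{sech}(t_x)\,x$ for $n-3$ points of $S$ with $q\le1$. By Cauchy–Binet, $\det(\tilde XF_q^{-1}\tilde X^\top)$ is the sum of $p_\alpha$ over the bases containing these points, so it is at least $p_S$. All eigenvalues of $\tilde XF_q^{-1}\tilde X^\top$ are at most 1. Also $F_q^{-1}$ is dominated by $\lambda_5^{-1}I$ plus a matrix of rank at most $n-5$, so two of the eigenvalues are at most $n^2/\lambda_5$. This proves $N\sqrt{p_S}\le Cn^3$.

The integrand is therefore at most $Cn^4\min\{1,(n+b|\phi|)/|w|\}$. For $k=2$, integrate over $|w|\le r$. For $k=1$, integrate over $|w|\le n^{2n}$. Since $\|X_\alpha^{-1}\|\le n^n$, larger $|w|$ force $|X_\alpha\theta|\ge n^n$, and contribute less than 1 in total. ∎

We apply the lemma to subsets of maximal volume. Given a basis $\alpha$ and one or two *marked* points in it, choose $S\subset\alpha$ of size $n-k$ that contains the marked points and spans the largest volume. For $y\in\alpha\setminus S$, replacing an unmarked $x_i$ by $y$ multiplies the volume by at least $|\mathbf c_i(y)|$. So the unmarked coefficients are at most 1 in modulus. The Gram matrix of the marked points has eigenvalues at least 2, and it follows that
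$$|\mathbf c(y)|\le n^2\qquad(y\in\alpha\setminus S).\tag{5}$$

## 3 Inputs close to a random hyperplane

The first lemma says that near dependencies among at most $n-1$ points are very rare.

**Lemma 3.** *Let $x_1,\dots,x_m,y$ be independent uniform points, with $m\le n-2$. If the $x_i$ are linearly independent and $y$ is none of them, let $\Delta$ be the distance from $y$ to their span. Otherwise let $\Delta=\infty$. Then for $t\ge0$,*
$$E[\min(M,1/\Delta);\ \Delta\le t]\le n^Ct+e^{-cn}.$$

From now on $|S|=n-1$ unless stated otherwise, and a random $S$ consists of independent uniform points $x_1,\dots,x_{n-1}$. Assertions about $S$ include its linear independence. Let $u$ be a unit normal to $S$, and write
$$\theta=X^+\phi+su,\qquad t_y=b_y+sd_y,\qquad b_y=\mathbf c(y)\cdot\phi,\qquad d_y=u\cdot y,$$
$$B=|X^+\phi|,\qquad\bar B=E_\phi B,\qquad\lambda=\frac M{\sqrt{2\pi}\,|s|},\qquad\psi(t)=(1-|t|)_+ .$$
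If the points were Gaussian, $\lambda$ would be the density of the values $t_y$ near zero. The next lemma shows that the cube behaves in the same way.

**Lemma 4.** *Fix $a,\epsilon\in(0,1]$ and $A,J\ge1$, and then a sufficiently large even $K$. Let $n^a\le MR/r\le n^A$. Let $\phi$ be deterministic, with $\|\phi\|_\infty\le nR$ and with $|\phi_i|\le R/2$ on a set $I$ of $K$ indices. Draw $S$ at random and $s$ uniformly from $\pm[r,2r]$. With probability at least $1-n^{-A}$, the following hold.*

*(i) For all $|\xi|\le\log n$ (only for $\xi=0$ if $\phi=0$),*
$$\sum_{y\notin S}\cos(\xi b_y/B)\,\psi(t_y/R)=\lambda R\,\big(e^{-\xi^2/2}+O(n^{-a/10})\big).$$

*(ii) Every $y\notin S$ with $|t_y|\le R$ satisfies $|b_y|\le B\log n$.*

*(iii) Any $j\le J$ distinct such points satisfy $|\sum_lz_l\mathbf c_I(y_l)|\ge n^{-\epsilon}|z|$ for all $z\in\mathbb R^j$, where $\mathbf c_I$ is the restriction of $\mathbf c$ to $I$.*

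The last lemma supplies the constant in (1).

**Lemma 5.** *Put $G=\bar B/((\pi/2)^{3/2}\sqrt n)$ if $\sigma_{\min}(X)\ge n^{-\log n}$, and $G=0$ otherwise. Let $X'$ be $X$ without its last $K$ rows. Then $EG^2\le C\log^2n$, and*
$$\varepsilon_K:=\limsup_{n\to\infty}\big\|E[G\mid X']-1\big\|_{L^2}\longrightarrow0\qquad(K\to\infty).$$
*In particular $EG\to1$.*

## 4 The emergence of Poisson statistics

By (4),
$$\sum_ym_q(S+y)=E_\phi\int\sum_y|d_y|\,\mathrm{sech}(t_y)\sqrt{p_{S+y}}\,ds.\tag{6}$$
The largest $|\phi_i|$ is about $\log n$. We will see that $\sqrt{p_{S+y}}$ acts as the indicator that no further point has $|t|\le\log n$, and that this event has the Poisson probability $e^{-2\lambda\log n}$. The volume therefore comes from $|\theta|$ of order $2^n\log n$.

For lower bounds, let $m_*(\alpha)$ be the integral of $\pi^{1-n}a_\alpha$ over the region where $\max_{x\in\alpha}|t_x|<\min_{x\notin\alpha}|t_x|$. These regions are disjoint.

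### 4.1 The contribution of one hyperplane

**Proposition 6.** *Fix $0<\epsilon<0.01$ and $A\ge10$, and let $r=Mn^{-A}$. With probability at least $1-n^{-A}$, a random $S$ satisfies $\|X^+\|\le n^A$ and*
$$\sum_ym_*(S+y)\ge(1-C_0\epsilon)\frac{\sqrt{2\pi}\,\bar B}{\log n}-n^{0.4},\qquad\sum_ym_q^{>r}(S+y)\le(1+C_0\epsilon)\frac{\sqrt{2\pi}\,\bar B}{\log n}+n^{0.4}.$$
*The second bound holds simultaneously for all $q\ge1/\log n$ with $q\le3$ on at least half of $S$. The constant $C_0$ is absolute.*

*Proof.* Choose $J$ large in terms of $\epsilon$ and $A$, then $A'$ large, and then $K$.

*Step 1: reductions.* The bound $\|X^+\|\le n^A$ fails with probability $O(n^{1-2A})$, by (A4) in Appendix A. Assume it holds. The part of (6) with $\|\phi\|_\infty>n$ or $|t_y|>n$ is $O(Mne^{-n})=o(1)$. If $\|\phi\|_\infty\le n$ and $|\theta|>r$, then $|b_y|\le n^{A+2}$ and $\lambda\le n^A$. Every $y\notin S$ with $|t_y|\le n$ is then *near*, meaning that $|d_y|\le n^{3A}/M$. So only near points matter.

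Lemma 4, applied with a large exponent to $O(\log n)$ dyadic ranges, and Markov's inequality give the following with probability $1-n^{-A'}$.

- **(a)** For $n^{0.1}\le\ell\le n^{3A}$, at most $C\ell$ points outside $S$ have $|d_y|\le\ell/M$. (Use (i) with $\phi=0$.)
- **(b)** For all but a fraction $n^{-A'}$ of the $K$-sets $I$, the inequality in (iii) holds for every set of at most $J+1$ near points. (Again take $\phi=0$.)
- **(c)** Outside a set of $\phi$ of probability $n^{-A'}$, all near points satisfy $|b_y|\le B\log n$. (Use (ii) with $R=n^{A+3}$ and $|s|$ of order $MRn^{-3A}$.)
- **(d)** Outside a set of $(\phi,s)$ of measure $n^{-A'}$ for $P(d\phi)\,ds/|s|$, statement (i) holds with $R=n^{0.3}$, $a=0.1$ when $n^{-0.2}\le\lambda\le n^{\epsilon/2}$, and with $R=1$, $a=\epsilon/2$ when $n^{\epsilon/2}\le\lambda\le n^A$.

Fix such an $S$. Every sum below runs over tuples of at most $J+1$ among $O(n^{3A})$ near points. The exceptional sets therefore contribute $o(1)$ once $A'$ is large, and we omit them.

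For $n^{-0.2}\le\lambda_0\le1$ and $\phi$ as in (c),
$$\int_{\lambda\le\lambda_0}\sum_{y\text{ near}}|d_y|\,\mathrm{sech}(t_y)\,ds\le C(\lambda_0B\log n+n^{0.1}).\tag{7}$$
Indeed, each point contributes at most $\pi$. Its contribution is negligible unless $|t_y|\le\log^2n$ somewhere in the range, which requires $M|d_y|\le C\lambda_0(B\log n+\log^2n)$. Now apply (a).

*Step 2: smoothing.* Put $R=n^{0.3}$ and $\psi_R=R^{-1}\psi(\cdot/R)$. Let $y_0,\dots,y_j$ be distinct near points, with $j\le J$. Averaging (b) over $I$ shows that the matrix with rows $\mathbf c(y_l)$ has $\sigma_{\min}^2\ge n^{1-2\epsilon}/(2K)\ge n^{0.8}$. So any shift of $(t_{y_l})_l$ by at most $R$ in each coordinate is produced by a shift $z$ of $\phi$ with $|z|\le Cn^{-0.1}$.

The likelihood ratio of this shift is $\exp(\sum_i z_i\tanh\phi_i+O(|z|^2))$. By Hoeffding's inequality it equals $1+O(n^{-0.09})$ outside an event that is negligible under both laws. Let $0\le f_l\le1$ be supported in $[-R,R]$. Averaging over shifts, we can compare both sides of the next formula with $E_\phi\prod_l(f_l*\psi_R)(t_{y_l})$. Up to a negligible term,
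$$E_\phi\prod_lf_l(t_{y_l})=(1+O(n^{-0.09}))\Big(\prod_l\int f_l\Big)E_\phi\prod_l\psi_R(t_{y_l}).\tag{8}$$

*Step 3: Poisson moments.* Let $h$ be of order $\log n$ and put $\mu=2h\lambda$. Let $N_y$ count the near points other than $y$ with $|t|\le h$. Let $f$ be $\mathrm{sech}$ truncated to $[-h,h]$ or to $[-R,R]$. For $n^{-0.2}\le\lambda\le n^{\epsilon/2}$, define
$$\mathbb Q_s[\varphi(N)]=E_\phi\sum_{y\text{ near}}|d_y|f(t_y)\varphi(N_y),\qquad\omega(s)=\Big(\int f\Big)E_\phi\sum_{y\text{ near}}|d_y|\psi_R(t_y).$$
By (d), $\sum_y\psi_R(t_y)=\lambda(1+O(n^{-0.01}))$. This remains true if $J$ terms are removed, since each is at most $1/R$. Summing (8) over tuples gives
$$\mathbb Q_s[N(N-1)\cdots(N-j+1)]=(1+O(n^{-0.01}))\,\mu^j\omega(s)\qquad(0\le j\le J).$$
Bonferroni's inequalities, and Markov's inequality for $(N-\mu)^4$, now give
$$\big|\mathbb Q_s[N=0]-e^{-\mu}\omega\big|\le\epsilon^2\omega\quad(\mu\le1/\epsilon),\qquad\mathbb Q_s[N=0]\le(4\mu^{-2}+O(n^{-0.01}))\,\omega\quad(\mu\ge1).\tag{9}$$

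To evaluate $\omega$, note that $|sd_y|=|b_y|+O(R)$ when $|t_y|\le R$. For $|t|\le\log n$,
$$|t|=\frac2\pi\int_{\log^{-3}n}^{\log n}\frac{1-\cos\xi t}{\xi^2}\,d\xi+O(1/\log n).$$
Hence (c) and (d) give $\sum_y|b_y|\psi_R(t_y)=(\sqrt{2/\pi}+o(1))\lambda B$. As $\int f\to\pi$,
$$\omega(s)=\frac\lambda{|s|}\Big((\sqrt{2\pi}+o(1))\bar B+O(R)\Big).\tag{10}$$
Counting both signs of $s$, the measure $\lambda\,ds/|s|$ becomes $d\mu/h$.

*Step 4: the lower bound.* Take $h=(1+\epsilon)\log n$ and truncate $f$ at $h$. If $\|\phi\|_\infty\le h$, $|t_y|\le h$ and $N_y=0$, then $\theta$ is in the region that defines $m_*(S+y)$. Integrate (9) and (10) over $\lambda\ge n^{-0.2}$, $\mu\le1/\epsilon$. It remains to subtract the part with $\|\phi\|_\infty>h$. This event has probability $O(n^{-\epsilon})$, and $E_\phi B^2\le C\bar B^2$ by the Khintchine–Kahane inequality. By (7) and Cauchy–Schwarz, the loss is $O(n^{-\epsilon/2}\bar B+n^{0.1})$.

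*Step 5: the upper bound.* Take $h=(1-4\epsilon)\log n$ and truncate $f$ at $R$, at negligible cost. Among the indices with $q(x_i)\le3$, let $I$ consist of the $K$ with largest $|\phi_i|$. This is a uniformly random $K$-subset of those indices. Except with probability $O(n^{-A'})$, it has the property in (b), and $|\phi_i|\ge(1-\epsilon)\log n$ on $I$. We claim that then
$$\sqrt{p_{S+y}}\le n^{-\epsilon\min(N_y,J)}.\tag{11}$$

Let $y_1,\dots,y_j$ be counted by $N_y$, with $j\le J$. In the basis $S+y$, the coordinates of $y_l$ on $I$ are $\mathbf c_I(y_l)-(d_{y_l}/d_y)\mathbf c_I(y)$. By (b), this $j\times K$ matrix has $\sigma_{\min}\ge n^{-\epsilon}$, so its squared maximal minors sum to at least $n^{-2\epsilon j}$. Exchanging $j$ points of $I$ for $y_1,\dots,y_j$ multiplies $q^\alpha a_\alpha$ by the modulus of the corresponding minor, and by a further factor of at least $(n^{3\epsilon}/(6\log n))^j$. Summing squares gives $1/p_{S+y}\ge n^{2\epsilon j}$, which proves (11).

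We now split (6) into three ranges.

- For $\lambda\ge n^{\epsilon/2}$, we have $N_y\ge J$ by (d). The contribution is $O(n^{3A-\epsilon J})=o(1)$.
- For $\lambda\le n^{-0.2}$, the contribution is $O(n^{-0.2}\bar B\log n+n^{0.1})$, by (7).
- In between, use $\sqrt{p_{S+y}}\le1_{N_y=0}+n^{-\epsilon}$. By (9) and (10), the contribution is at most $(1+C_0\epsilon)\sqrt{2\pi}\bar B/\log n+O(R)$. ∎

We now let $\epsilon\to0$ and $A\to\infty$ so slowly that Proposition 6 remains valid and $A\le\log n$. We keep $r=Mn^{-A}$, and call $S$ *good* if the conclusions hold. A random $S$ fails to be good with negligible probability. By symmetry, the same is true conditionally on $x_1=x$.

Note that $\sqrt{2\pi}\bar B=\frac{\pi^2}2\sqrt n\,G$ for good $S$. Each basis has $n$ subsets of size $n-1$, which we call its *facets*. So Lemma 5 and Proposition 6 give
$$V(1)\ge\int\max_\alpha a_\alpha\,d\theta\ge\pi^{n-1}\sum_\alpha m_*(\alpha)\ge(1-o(1))\,\pi^{n-1}Z.\tag{12}$$

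### 4.2 Summing over hyperplanes

**Proposition 7.** *Let $g:Q\to\mathbb C$ satisfy $\|g\|^2\le1+O(1/n)$ and $n\|g-1\|^2\le\log^2n$. The following estimates hold uniformly.*

*(a) If $0\le g\le n^{10}$, $1/\log n\le q\le n^{10}$ and $\|q\|^2\le2$, then for every $x$,*
$$\sum_{\alpha\ni x}g^{\alpha-x}m_q(\alpha)\le(\langle g\rangle^n+o(1))\,Z_0 .$$

*(b) $\displaystyle\sum_\alpha g^\alpha m_1(\alpha)=(\langle g\rangle^n+o(1))\,Z$.*

Part (b) with $g=1$ gives $V(1)\sim\pi^{n-1}Z$, which is the value in (1).

*Proof.* In case (b) we take $q=1$. Call $S$ *bad* if it is not good, or if $q>3$ on more than half of it. Since $q>3$ on at most $2/9$ of $Q$, badness has negligible probability, also given $x_1=x$. Let $m'(\alpha)=m_q^{>r}(\alpha)$ if $\alpha$ has no bad facet, and $m'(\alpha)=0$ otherwise. In case (a), only the facets containing $x$ are inspected. Put $m''=m_q-m'$.

*Step 1: $Z_0^{-1}\sum_{\alpha\ni x}m''(\alpha)$ is negligible.* Mark $x$ and apply (5) and Lemma 2 with $k=2$. This gives
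$$\sum_{\alpha\ni x}m_q^{\le r}(\alpha)\le\binom M{n-3}n^Cr\le n^{C'-A}Z_0.$$
For any independent $S$, Lemma 2 and $m_q\le\pi$ give $\sum_ym_q(S+y)\le n^C\sum_i\min(M,1/\Delta_i)$. Here $\Delta_i$ is the distance from $x_i$ to the span of the other points, and we used $\|X^+\|\le\sum_i1/\Delta_i$. The law of $\Delta_i$ is unchanged by conditioning on $x_1=x$. By Lemma 3, the mean of $\min(M,1/\Delta_i)$ on the event that $S$ is independent and bad is at most $P(\text{bad})/t+n^Ct+e^{-cn}$. For $t=P(\text{bad})^{1/2}$ this is negligible, which settles case (a). In case (b), sum over all bad $S$ and use the symmetry of $m''$.

*Step 2: $m''$ can be discarded.* For $\alpha\ni x$, let $S_x(\alpha)$ be the facet chosen in (5) with $x$ marked. By Lemma 2, the bases with a given $S_x(\alpha)$ have total $m''$ at most $n^C$. Since $\|g\|^n=O(1)$, Step 1 and Cauchy–Schwarz show that
$$Z_0^{-1}\sum_{\alpha\ni x}|g|^{S_x(\alpha)-x}m''(\alpha)$$
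is negligible. In case (a), the one missing factor of $g$ is at most $n^{10}$. In case (b), take $x$ to be a point of $\alpha$ with largest $|g|$. Then $|g|^\alpha\le|g(x)|^2|g|^{S_x(\alpha)-x}$, and we sum over $x$.

*Step 3: the main term.* Give $\alpha\ni x$ the mass $m'(\alpha)/Z_0$, and list $\alpha-x$ in random order as $x_2,\dots,x_n$. By Proposition 6, the marginal of $(x_2,\dots,x_{n-1})$ has density at most $(1+o(1))G+o(1)$ with respect to independent uniform points. Fix $K$, let $n'=n-2-K$, and let $\rho$ be the density of the first $n'$ of these points. By Lemma 5 and symmetry,
$$0\le\rho\le\bar\rho,\qquad\|\bar\rho-1\|_{L^2}\le\varepsilon_K+o(1).\tag{13}$$
We claim that
$$Z_0^{-1}\sum_{\alpha\ni x}g^{\alpha-x}m'(\alpha)=E\big[\rho\,g^{\otimes n'}\big]+o(1).\tag{14}$$

Write $g=\langle g\rangle+f$ and expand $g^{\alpha-x}=\sum_j\langle g\rangle^{n-1-j}e_j$, where $e_j$ is the elementary symmetric polynomial in $f(x_2),\dots,f(x_n)$. For $j\le n'$, exchangeability lets us replace $e_j$ by $r_je_j'$. Here $e_j'$ involves only the first $n'$ points and $r_j=\binom{n-1}j/\binom{n'}j\le n^{K+1}$. Under the product measure the $e_j'$ are orthogonal, with norms at most $(\log n)^j/\sqrt{j!}$.

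The terms with $\sqrt n<j\le n'$ are therefore negligible. The terms with $j>n'$ are at most $C(nM)^{K+1}\|\rho\|_{L^2}\|f\|^{n'}$, since $|f|\le\sqrt M$, and are also negligible. For $j\le\sqrt n$, we have $r_j\langle g\rangle^{K+1}=1+o(1)$ uniformly. Orthogonality and $\|g\|^{n'}=O(1)$ now give (14).

In case (a), (13) and (14) bound the left side of (14) by $\langle g\rangle^n+C\varepsilon_K+o(1)$, with $C$ independent of $K$. Let $K\to\infty$.

In case (b), (12), Step 1 and symmetry give $E\rho\ge1-o(1)$. Hence $E(1-\rho)_+^2\le E(1-\rho)_+\le\varepsilon_K+o(1)$. Together with (13), this makes $\|\rho-1\|_{L^2}$ arbitrarily small. So the left side of (14) equals $\langle g\rangle^n+o(1)$. Multiply by $g(x)Z_0/n$ and sum over $x$. ∎

## 5 The most complex input distribution

Let $q_0=1/\log n$, and let $q$ maximize $V$ on the compact set
$$\mathcal K=\{q\ge q_0:\ \langle q^21_{q>q_0}\rangle\le1\}.$$
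It suffices to show that $q=1$. Indeed, if $\|q'\|=1$ and $q'\ne1$, then $\max(q',q_0)$ lies in $\mathcal K$, differs from 1, and has volume at least $V(q')$.

Put $\delta=q-1$. We have $\|q\|^2\le2$ and $\|q\|^2\le1+2q_0^2\|\delta\|^2$. Since $2\langle q\rangle=1+\|q\|^2-\|\delta\|^2$, it follows that
$$\langle q\rangle\le1-\tfrac13\|\delta\|^2.\tag{15}$$

### 5.1 A maximizer is almost uniform

By Lagrange's condition, $\partial V/\partial q(y)=\ell q(y)$ for a common $\ell$ at all points with $q(y)>q_0$. In (3), the bases with at least $n/2$ points of weight $q_0$ contribute at most $\pi^n(2M)^nq_0^{n/2}/n!=o(V(1))$. Hence
$$\ell M\ge\sum_{q(y)>q_0}q(y)\frac{\partial V}{\partial q(y)}\ge\Big(\frac12-o(1)\Big)nV(1).$$
Let $x$ be a point of largest weight. Then $q(x)\ge1$, because $V(q)\ge V(1)$, and (3) gives
$$\tfrac13\,q(x)Z_0\le\sum_{\alpha\ni x}q^{\alpha-x}m_q(\alpha).\tag{16}$$

In each $\alpha\ni x$, mark $x$ and the heaviest other point. Apply (5) and Lemma 2 with $k=1$ and $\bar q=\sum_{y\in S-x}q(y)$. The right side of (16) is then at most $n^9\|q\|^2\langle q\rangle^{n-3}M^{n-2}/(n-2)!$. Thus
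$$1\le q(x)\le n^{10}\langle q\rangle^{n-3}.$$
By (15), this implies $q\le n^{10}$ and $n\|\delta\|^2=O(\log n)$. In turn, $\|q\|^2\le1+o(1/n)$.

Proposition 7(a) now applies with $g=q$. With (16), it gives $q\le4$. Multiplying it by $q(x)$ and summing over all points $x$ gives $V(q)\le(\langle q\rangle^n+o(1))V(1)$. By (15),
$$\tau^2:=n\|\delta\|^2\longrightarrow0 .$$

### 5.2 A maximizer is exactly uniform

Suppose $\tau>0$. The function $\hat q=\max(q,1/4)$ satisfies $\hat q\le q+\delta^2/4$, so $\langle\hat q\rangle\le1-\|\delta\|^2/12$. Write $\hat q=\langle\hat q\rangle g$ and $g=1+f$. Then $\langle f\rangle=0$, $n\|f\|^2\le2\tau^2$, $1/5\le g\le5$, and
$$V(q)\le e^{-\tau^2/12}V(g).$$
We show that $V(g)\le(1+o(\tau^2))V(1)$. This gives $V(q)<V(1)$, a contradiction.

Let $\mathbb E$ denote the mean over $\theta$ under the Jeffreys prior for the weights 1, and let $p_\alpha$ refer to those weights. Put
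$$\Psi=\Big(\sum_\alpha p_\alpha(g^\alpha)^2\Big)^{1/2},\qquad\Psi_0=\sum_\alpha p_\alpha g^\alpha .$$
Then $V(g)/V(1)=\mathbb E\Psi$.

Consider the polynomial $\Phi(z)=\sum_\alpha(1+zf)^\alpha m_1(\alpha)/\sum_\alpha m_1(\alpha)$. It satisfies $\Phi(1)=\mathbb E\Psi_0$ and $\Phi(0)=1$, and $\Phi'(0)=0$ by symmetry. By Proposition 7(b), $\Phi-1=o(1)$ on the circle $|z|=1/\tau$. The Schwarz lemma gives
$$\mathbb E\Psi_0=1+o(\tau^2).\tag{17}$$

To compare $\Psi$ with $\Psi_0$, let $\Xi$ be the $M\times n$ matrix with rows $\mathrm{sech}(t_x)F_1^{-1/2}x$. Then $\Pi=\Xi\Xi^\top$ is an orthogonal projection with diagonal entries $h_x=\sum_{\alpha\ni x}p_\alpha$. Let $D=\mathrm{diag}(g)$, $H=\Xi^\top D\Xi\succeq I/5$ and $H'=\Xi^\top D(I-\Pi)D\Xi$. By Cauchy–Binet,
$$\Psi_0=\det H,\qquad\Psi^2=\det(H^2+H')\le\Psi_0^2\,e^{25\,\mathrm{tr}H'}.$$
Moreover,
$$\mathrm{tr}H'=\tfrac12\sum_{x,y}\Pi_{xy}^2(f(x)-f(y))^2\le2\sum_xf(x)^2h_x(1-h_x).$$
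Therefore $\Psi-\Psi_0\le25\,\Psi\sum_xf(x)^2h_x(1-h_x)$. By Cauchy–Schwarz,
$$\mathbb E(\Psi-\Psi_0)\le25\sum_xf(x)^2\,\big(\mathbb E\,\Psi^2h_x\big)^{1/2}\big(\mathbb E\,h_x(1-h_x)\big)^{1/2}.\tag{18}$$

Since $F_g\preceq25F_1$ and $g\ge1/5$,
$$\Psi^2h_x\le5^4\,\Psi^2g(x)^2\mathrm{sech}^2(t_x)\,x^\top F_g^{-1}x=5^4\sum_{\alpha\ni x}p_\alpha(g^2)^\alpha.$$
Proposition 7(a), with weights 1 and the function $g^2$, gives $\mathbb E\,\Psi^2h_x=O(n/M)$.

For the other factor, $\sum_xh_x=n$ implies $\sum_xh_x(1-h_x)\le2n(1-\max_\alpha p_\alpha)$. By (12) and $V(1)\sim\pi^{n-1}Z$, we have $\mathbb E\max_\alpha\sqrt{p_\alpha}\to1$. By symmetry, $\mathbb E\,h_x(1-h_x)=o(n/M)$.

The right side of (18) is thus $o(n\|f\|^2)=o(\tau^2)$. With (17), this completes the proof of Theorem 1. ∎

## 6 Conclusions

For large $n$, the uniform distribution gives the most complex logistic model with binary inputs, as Bulso et al. (2019) expected. Its complexity is
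$$\mathcal C=\tfrac{\log2}2\,n^2-n\log n+O(n),$$
and (1) determines it up to an additive $o(1)$. In particular, no bound of the form $e^{\mathcal C}\le C^n$ holds for all $n$.

The proof does not give an explicit threshold for $n$, and it leaves open whether the uniform distribution is optimal in every dimension. It also concerns the Fisher volume itself. Since that volume comes from parameters of exponentially large norm, it should not be read as the appropriate penalty for small samples.

## Appendix A: Proof of Lemma 3

We first state the published results that we use. Let $\Gamma$ be a $d\times d$ matrix of independent uniform signs, with $d$ large.

**(A1)** (Tikhomirov, 2020, Theorem A.) For fixed $\epsilon>0$ and all $t>0$, $P(\sigma_{\min}(\Gamma)\le t/\sqrt d)\le C_\epsilon t+(1/2+\epsilon)^d$.

**(A2)** (Jain et al., 2021, Theorem 1.5.) There are $\delta,\rho,c>0$ with the following property. Let Cons be the set of unit vectors with at least $(1-\delta)d$ coordinates within $\rho/\sqrt d$ of a common value. For $t\le1$,
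$$P\Big(\inf_{v\in\mathrm{Cons}}|\Gamma v|\le t\Big)\le\binom d22^{1-d}+(t+2^{-d})e^{-cd}.$$

**(A3)** (Rudelson and Vershynin, 2009, Lemma 3.6 and Theorems 4.2 and 4.3.) For a unit vector $v$, let
$$\mathrm{LCD}(v)=\inf\{\xi>0:\mathrm{dist}(\xi v,\mathbb Z^d)<\min(\gamma_0\xi,a\sqrt d)\}.$$

- If a fixed fraction of the coordinates of $v$ exceed $\rho/\sqrt d$ in modulus, and $\gamma_0$ is small enough, then $\mathrm{LCD}(v)\ge c\sqrt d$, with $c$ independent of $a$.
- If all unit vectors of a $j$-dimensional subspace $E$ have LCD at least $D$, then a random sign vector satisfies $P(|P_Ey|<t)\le Ct^j+Ce^{-ca^2d}$ for $t\ge j/D$. Here $C$ depends only on $j$ and $\gamma_0$.
- For fixed $j$ and suitable $a,\gamma_0$, with probability $1-e^{-cd}$ all unit vectors orthogonal to $d-j$ random sign vectors have LCD at least $e^{cd}$.

**(A4)** (Rudelson and Vershynin, 2009, Theorem 1.1.) For a $(d-j)\times d$ sign matrix, $P(\sigma_{\min}\le t(j+1)/\sqrt d)\le(Ct)^{j+1}+e^{-cd}$, with absolute constants.

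We will prove that
$$P(\Delta\le t)\le n^Ct^2+e^{-cn}(t+1/M).\tag{19}$$
Lemma 3 follows, since its left side is at most $\int_0^MP(\Delta\le\min(t,1/z))\,dz$. The case $t=0$ of (19) follows from Theorem 7 of Xie (2026), whose proof also uses (A2). The device of conditioning on a spanning set of columns comes from Kahn et al. (1995).

We may assume that $t\le1/(2n)$. We may also assume that $m=n-2$. Indeed, a subspace of dimension $i$ contains at most $2^i$ sign vectors. So with probability at least $1/2$, further random points keep the family independent and avoid $y$.

Let $X$ have rows $x_1,\dots,x_{n-2}$, and let $\mathcal J$ index a maximal minor of largest modulus. We take a union bound over the $\binom n2$ choices of $\mathcal J$. Append $y$ as a last row, so that the columns lie in $\mathbb R^d$ with $d=n-1$. Let $v$ be a unit normal to the columns in $\mathcal J$. It is a multiple of $(z,-1)$, where $X_{\mathcal J}^\top z=y_{\mathcal J}$.

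For $i\notin\mathcal J$, maximality gives a vector in $\ker X$ that is supported on $\mathcal J\cup\{i\}$, has $i$-th entry 1, and has all entries in $[-1,1]$. Its product with $y$ is $y_i-z\cdot X_i$. So if $\Delta\le t$, then $|y_i-z\cdot X_i|\le\sqrt n\,t$, and both remaining columns have product at most $\sqrt n\,t$ with $v$ in modulus.

Also, no two rows agree up to sign on $\mathcal J$. For two rows of $X$, this follows from invertibility. For $y$ and $x_l$, agreement would give $z=\pm e_l$, and hence $y=\pm x_l$.

*Suppose $v\in\mathrm{Cons}$.* Apply (A2) to the transpose of the matrix formed by $\mathcal J$ and one more column. The event that two rows agree up to sign is contained in the event of (A2), and it has probability at least $\binom d22^{1-d}-d^44^{-d}$. Subtracting it leaves at most $e^{-cn}(t+1/M)$.

*Suppose $v\notin\mathrm{Cons}$.* We use the net argument of Rudelson and Vershynin (2009) with a small $a$. The unit vectors with LCD in $[D,2D)$, where $D\ge c\sqrt d$, lie within $2a\sqrt d/D$ of directions of integer vectors of length at most $3D$. So this set contains a $4a\sqrt d/D$-net of size $(CD/\sqrt d)^d$.

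The $(d-1)\times d$ matrix that annihilates $v$ has norm at most $C\sqrt d$, except with probability $5^{-d}$. If $v$ is in the set, some net point therefore has an image of length at most $Cad/D$. For $D\le e^{ca^2d}$, (A3) and tensorization (Tikhomirov, 2020, Lemma 3.2) bound the probability of this, for one net point, by $(Ca\sqrt d/D)^{d-1}$. The constants do not depend on $a$. For small $a$, the union bound over the net is at most $5^{-d}$.

Thus, apart from probability $4^{-d}$, the LCD of $v$ is exponentially large. By (A3), the condition on the last column then has conditional probability at most $C\sqrt n\,t+e^{-cn}$. By (A1), the condition on the other remaining column has probability at most $C_\epsilon nt+(1/2+\epsilon)^d$. Multiplying these, with $\epsilon$ small, proves (19). ∎

## Appendix B: Proof of Lemma 4

Rescale so that $R=1$, and let $I$ be the last $K$ indices. Put $\Lambda=M/r$ and $\kappa=e^{-\log^3n}$. Let $X'$ and $\phi'$ omit the indices in $I$, and set
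$$W=\ker X',\qquad\theta'=X'^+\phi',\qquad U=W+\mathbb R\theta' .$$
We first count points when $\theta$ is drawn from a smooth density on $\theta'+W$. Moment computations of this kind are familiar from number partitioning (Borgs et al., 2001). We then transfer the count to the line selected by the last $K$ rows.

### B.1 Typical matrices

Call $X'$ *typical* if it has the following properties.

- **(T1)** $\sigma_{\min}(X')\ge\kappa$. In particular $\dim W=K+1$.
- **(T2)** $\mathrm{dist}(\xi e,\pi\mathbb Z^n)\ge c\min(|\xi|,\sqrt n)$ for all unit $e\in W$ and $|\xi|\le e^{cn}$.
- **(T3)** $P_y(|P_Ey|\le t)\le Ct^{\dim E}+e^{-cn}$ for every subspace $E\subset W$.
- **(T4)** $\|v\|_\infty\le n^{-0.4}|v|$ for all $v\in U$.

These fail with probability at most $2\kappa$. The first three follow from (A3) and (A4).

For (T4) we use a projection argument in the manner of Tao and Vu (2010) and Rudelson and Vershynin (2015). Fix a column $i$. Split the other columns into blocks $\mathcal J$ of size $\ell=\lceil n^{0.05}\rceil$, ignoring the remainder. Let $P$ project onto a subspace of dimension $\lfloor\ell/2\rfloor$ that is orthogonal to $\phi'$ and to the columns outside $\mathcal J\cup\{i\}$, and depends only on them. By the Hanson–Wright inequality, with probability $1-ne^{-c\ell}$ the columns in $\mathcal J\cup\{i\}$ all have projections of length between $\sqrt\ell/2$ and $\sqrt\ell$. For $v\in U$ we have $PX'v=0$, so $|v_i|\le2\|v_{\mathcal J}\|_1$. Averaging over the blocks gives $|v_i|\le4\ell|v|/\sqrt n$.

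### B.2 Counting under a smooth density

Let $\gamma$ be the probability measure on $W$ with density $r^{-K-1}\chi(|w|/r)$, where $\chi$ is smooth, supported in $[1/2,4]$ and positive on $[3/4,3]$. Write $\mathbf E$ and $\mathbf P$ for integration over typical $X'$ and $w\sim\gamma$. Sums run over points that are not rows of $X'$, and $t_y=(\theta'+w)\cdot y$. With $L=re^{-\sqrt n}$, put
$$\psi_y=\psi(t_y),\qquad\tilde\psi_y=L^{-1}\psi(w\cdot y/L).$$

*The wide window.* Let $z\in U$ with $|z|\le\log n$, and let $z_\perp$ be its component orthogonal to $w$. Then
$$\sum_y\cos(z\cdot y)\,\tilde\psi_y=\frac M{\sqrt{2\pi}\,|w|}\big(e^{-|z_\perp|^2/2}+O(n^{-1/2})\big).\tag{20}$$
Indeed, adding the rows of $X'$ changes the sum by at most $n/L$. With $e=w/|w|$, Fourier inversion turns the full sum into
$$\frac M{2\pi|w|}\int\hat\psi(L\xi/|w|)\prod_i\cos(\xi e_i+z_i)\,d\xi.$$
For $|\xi|\le\log^2n$, the product is $(1+O(n^{-0.7}))e^{-|\xi e+z|^2/2}$, by (T4). For $\log^2n\le|\xi|\le e^{cn}$, its modulus is at most $e^{-c\min(\xi^2,n)}$, by (T2). For larger $|\xi|$, use $\hat\psi(\xi)=O(\xi^{-2})$.

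*Separated sets.* For a set $Y$ of at most $K$ points, let $\mathrm{vol}(Y)$ be the volume spanned by $P_WY$. Let $\Delta(y,Y)$ be the distance from $P_Wy$ to the span of $P_WY$. Call $Y$ *separated* if $\mathrm{vol}(Y')\ge\kappa^{|Y'|}$ for all $Y'\subset Y$.

For each $y$, let $\zeta_y\ge0$ be a function of $w\cdot y$, chosen in terms of $X'$, whose supremum and integral are $O(1)$. For $0\le j<K$,
$$\mathbf E\sum_{\substack{Y\text{ separated}\\|Y|=j}}\ \sum_{\substack{y\notin Y\\\Delta(y,Y)\le t}}\zeta^{Y+y}\le C\Lambda^{j+1}\big(\min(t,1)^{K-j}+e^{-\sqrt n/2}\big).\tag{21}$$
To see this, use Gram–Schmidt coordinates on $W$. The $\gamma$-integral of one term is at most $Cr^{-j-1}\mathrm{vol}(Y)^{-1}\min(M,1/\Delta)$. Now regard the points as random. The range $\Delta<e^{-\sqrt n}$ is covered by Lemma 3 and $\mathrm{vol}(Y)\ge\kappa^K$. In the remaining range, apply (T3) in dimension $K+1-j$. Finally, the successive distances in a separated set exceed $e^{-\sqrt n}$, so repeated use of (T3) bounds the mean of $\mathrm{vol}(Y)^{-1}$ by a constant.

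*The $K$-th moment.* Let $f$ be a real function of $y$ with $|f|\le1$, chosen in terms of $X'$. Put $D_f=\sum_yf(y)(\psi_y-\tilde\psi_y)$ and $\zeta_y=\psi_y+\tilde\psi_y$. Expand $D_f^K$, and let $\Sigma_f$ be the sum of the terms whose set $Y$ of distinct points is separated. Then
$$|\mathbf E\,\Sigma_f|\le C\Lambda^{K/2}.\tag{22}$$
Terms in which every point is repeated have $|Y|\le K/2$, and (21) bounds their sum. In any other term, some factor $\psi_y-\tilde\psi_y$ occurs exactly once. As a function of $w\cdot y$, it has integral zero and support in $[-L,L]$. The joint density of $(w\cdot y)_{y\in Y}$ has Lipschitz constant at most $r^{-|Y|-1}\kappa^{-3K}$. So these terms total at most $C\Lambda^Ke^{-\sqrt n}\kappa^{-3K}$, which proves (22).

We now remove the restriction to separated sets. Let $\mathcal H$ be the event $\sum_y\zeta_y>e^{\log^2n}$. A minimal nonseparated set has the form $Y+y$, with $Y$ separated and $\Delta(y,Y)<\kappa$. Hence (21) gives
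$$\mathbf E[|\Sigma_f-D_f^K|;\mathcal H^c]\le Ce^{K\log^2n}\Lambda^K\kappa,$$
which is negligible. To treat $\mathcal H$, define
$$\Theta=K!\sum_{Y\text{ separated},\ |Y|=K}\psi^Y,\qquad\Theta'=\sum_{Y\text{ separated},\ |Y|<K}\zeta^Y\ \ge1 .$$
By (21), $\mathbf E[\Theta'\sum_y\zeta_y]\le C\Lambda^K$, so $\mathbf E[\Theta';\mathcal H]$ is negligible. By (20), $\sum_y\tilde\psi_y\le C\Lambda$. Therefore $|\Sigma_1-\Theta|\le C\Lambda\Theta'$ and $|\Sigma_f|\le\Theta+C\Lambda\Theta'$.

Since $K$ is even, (22) with $f=1$ bounds the sum of the two nonnegative quantities $\mathbf E[\Theta;\mathcal H]$ and $\mathbf E[D_1^K;\mathcal H^c]$. Using (22) again for general $f$, we obtain
$$\mathbf E[\Theta;\mathcal H]+\mathbf E[D_f^K;\mathcal H^c]\le C\Lambda^{K/2}.$$
Also $\Theta\le(C\Lambda+|D_1|)^K$. So for $0<\tau\le1$ and every event $\mathcal E$,
$$\mathbf P(|D_f|>\tau\Lambda)\le C\tau^{-K}\Lambda^{-K/2},\qquad\mathbf E[\Theta;\mathcal E]\le C\Lambda^K\big(\mathbf P(\mathcal E)+\Lambda^{-K/2}\big).\tag{23}$$
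The same argument works with $\psi(\cdot/2)$ in place of $\psi$.

### B.3 Transfer to the line

Let $Y$ consist of the last $K$ rows of $X$. By (T3) and Hoeffding's inequality, except with negligible probability $Y$ is separated and $|P_Uy|\le\log n$ on $Y$. In that case $B\le e^{\log^4n}$. The point $w_s=X^+\phi+su-\theta'$ then lies in $W$, within distance $2e^{\log^4n}$ of $su$.

Let $\eta\le1/(4\log n)$. Since $|\phi_i|\le1/2$ on $I$, we have $\psi^Y\ge4^{-K}$ on the tube of radius $\eta$ around the line $s\mapsto w_s$. Where $r\le|s|\le2r$, the density of $\gamma$ on this tube is at least $cr^{-K-1}$.

Let $\mathcal E\subset W$ depend only on $X'$. Integrating over the tube shows that the fraction of $s\in\pm[r,2r]$ for which $\mathcal E$ contains the ball of radius $\eta$ about $w_s$ is at most $C(r/\eta)^K\int_{\mathcal E}\psi^Y\,d\gamma$. Averaging over separated $Y$ turns $\psi^Y$ into $M^{-K}\Theta$. By (23),
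$$P\big(\mathcal E\text{ contains the ball of radius }\eta\text{ about }w_s\big)\le C\eta^{-K}\big(\mathbf P(\mathcal E)+\Lambda^{-K/2}\big).\tag{24}$$

*Proof of (ii).* Let $\mathcal E_0$ be the event that some $y$ has $|t_y|\le n$ and $|P_Uy|>\log n$. Then
$$\mathbf P(\mathcal E_0)\le Cn\Lambda\,E\big[\min(M,1/|P_Wy|);\ |P_Uy|>\log n,\ X'\text{ typical}\big].$$
This is negligible: use Lemma 3 when $|P_Wy|\le e^{-\log^{3/2}n}$, and Hoeffding's inequality otherwise. Apply (24) with $\eta=1/(4\log n)$. For large $K$, with probability $1-n^{-A-1}$ every $y\notin S$ with $|t_y|\le1$ at $w_s$ has $|P_Uy|\le\log n$. Since $X^+\phi\in U$, this proves (ii).

*Proof of (iii).* We have $P_Wy=\sum_{i\in I}\mathbf c_i(y)P_Wx_i+d_yu$, and $d_y$ is exponentially small for the points in question. If (iii) fails, the vectors $P_Wy_l$ therefore have least singular value at most $n^{-\epsilon/2}$. Their lengths are at most $\log n$, so some successive distance is at most $t=n^{-\epsilon/(3J)}$. The points before the first such distance form a separated set.

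Let $\mathcal E$ be the event that such a configuration exists among the points with $|t_y|\le n$. By (21) with $\zeta_y=n^{-1}1_{|t_y|\le n}$, we have $\mathbf P(\mathcal E)\le C(n\Lambda)^Jt^{K-J}$. For large $K$, (24) with $\eta=1/(4\log n)$ proves (iii).

*Proof of (i).* Let $\tau=n^{-a/10}$ and $\eta=\tau/\log^2n$. Take a $(\tau/\log n)$-net of the ball of radius $\log n$ in $U$. Let $\mathcal E$ be the union of three events:

- the event $\mathcal E_0$;
- the event $\sum_y\psi(t_y/2)>C\Lambda$;
- the event that $|D_f|>\tau\Lambda$ for $f(y)=\cos(z\cdot y)$ and some $z$ in the net.

By (23), the right side of (24) is at most $(\log n)^C\tau^{-3K-2}\Lambda^{-K/2}\le(\log n)^Cn^{-a(K-1)/5}$. For large $K$, with probability $1-n^{-A-1}$ some $w\notin\mathcal E$ therefore lies within $\eta$ of $w_s$.

Only $O(\Lambda)$ points have $\psi_y>0$ at $w$ or at $w_s$, and all of them satisfy $|P_Uy|\le\log n$. So moving from $w$ to $w_s$, and from a net point to any nearby $z$, changes $\sum_y\cos(z\cdot y)\psi_y$ by $O(\tau\Lambda)$. Removing the last $K$ rows changes it by $O(1)$. Now apply (20) with $z=\xi X^+\phi/B$, which is orthogonal to $u$. Since $w/|w|$ is exponentially close to $\pm u$, this gives (i). ∎

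## Appendix C: Proof of Lemma 5

We use the identity $\|X^+\|_{HS}^2=\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from row $i$ to the span of the others. The reduction to a small Gaussian matrix follows the strategy of Tao and Vu (2010).

By (A3), $P(\Delta_i\le t)\le Ct^2+e^{-cn}$. Since $\bar B^2\le\frac{\pi^2}4\|X^+\|_{HS}^2$, we get $EG^2\le C\log^2n$.

Now condition on $X'$ and $\phi$. Atypical pairs have probability at most $2\kappa$, so they contribute nothing in the limit, given the truncation in $G$. Let $Y$ be the $K\times(K+1)$ matrix of the vectors $P_Wx_i$, $i\in I$, and let $\xi_i=x_i\cdot\theta'/|\theta'|$. Then
$$B^2=|\theta'|^2+\big|Y^+(\phi_I-|\theta'|\xi)\big|^2 .$$
By (T4) and the central limit theorem, $(Y,\xi)$ converges in law to an array of independent standard Gaussians, uniformly over typical pairs. The event $\sigma_{\min}(X)\ge n^{-\log n}$ implies that $\|Y^+\|$ and $\|X'^+\|$ are at most $n^{\log n}$. On this event, (T3) in dimension two bounds the moment of order $3/2$ of $\|Y^+\|$, which gives uniform integrability.

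If $\|X'^+\|\le n$, the event has conditional probability $1-o(1)$. The conditional mean of $B$ on it is then
$$(c_K+o(1))|\theta'|+O(|\phi_I|),\qquad c_K=E\sqrt{1+\chi_K^2/\chi_2^2},$$
with independent chi-squared variables. As $E\chi_2^{-1}=\sqrt{\pi/2}$, we have $c_K\sim\sqrt{\pi K/2}$. If $n<\|X'^+\|\le n^{\log n}$, the conditional mean is $O(|\theta'|+|\phi_I|)$. By (A4), for large $K$ this case contributes $o(\sqrt n)$ in $L^2$.

It remains to evaluate $E_\phi|\theta'|$ on the event $\|X'^+\|\le n$. Put $\beta=\|X'^+\|_{HS}$. The quadratic form $|\theta'|^2$ has mean $\pi^2\beta^2/4$ and variance at most $C_0\|X'^+\|^2\beta^2$, where $C_0$ denotes an absolute constant. So
$$\big|E_\phi|\theta'|-\tfrac\pi2\beta\big|\le C_0\|X'^+\|.$$
By (A4), the right side has $L^2$ norm at most $C_0\sqrt n/K$ on this event.

The row distances of $X'$ converge in law to $\chi_{K+2}$, and their inverse squares are uniformly integrable on this event. Both facts follow from (T3) and (T4) with $K+1$ in place of $K$. Hence
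$$\limsup_{n\to\infty}E\Big[\big(\beta\sqrt{K/n}-1\big)^2;\ \|X'^+\|\le n\Big]\le E\big|K/\chi_{K+2}^2-1\big|,$$
which tends to zero as $K\to\infty$. Thus $c_KE_\phi|\theta'|/\sqrt n$ tends to $(\pi/2)^{3/2}$ in $L^2$ on this event, when first $n$ and then $K$ tend to infinity. ∎
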